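# The spectral gap of the ideal partition in regional random walk samplers

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* entropy power inequality; Markov chain Monte Carlo; optimal scaling; regional adaptation; spectral gap

*MSC 2010:* Primary 65C40; secondary 60J05, 94A17

*Abstract:* A regional random walk sampler divides $\mathbb R^d$ into $K$ regions and proposes increments from a different distribution in each. We study the largest spectral gap that such a reversible sampler can have. For every target density, every partition and all increment distributions, the gap is at most $C\log(2+K/d)/d$, where $C$ is an absolute constant. Conversely, every smooth, strongly log-concave target of condition number $\kappa$ admits a $K$-region sampler with gap at least $c\min\{1,\log(2+K/d)/(\kappa d)\}$; this sampler uses irregular regions and non-Gaussian increments. For Gaussian targets and $K\log K=o(d)$, no partition asymptotically exceeds the rate $0.66/d$ of classical optimal scaling. The general upper bound comes from a sharp spectral form of the entropy power inequality: a Markov chain with an invariant density on $\mathbb R^d$ has gap at most $2(1-e^{-2I/d})$, where $I$ is the mutual information, at stationarity, between the state and its next increment.

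## 1. INTRODUCTION

Random walk algorithms remain a standard way of sampling from a density $\pi$ on $\mathbb R^d$, as they require nothing beyond evaluations of $\pi$. From a state $x$, they draw an increment $Z$ and then either move to $x+Z$ or stay at $x$. Their efficiency depends on the law of $Z$. For a normal target with covariance $\Sigma$, the diffusion limit of Roberts et al. [1997] recommends $Z\sim\mathcal N(0,2.38^2\Sigma/d)$, and the limiting process then relaxes at a rate of about $0.66/d$ per iteration.

One increment distribution need not suit the whole space. Regional samplers therefore partition the space and attach a proposal to each region (Roberts and Rosenthal [2009]). The RAPT algorithm of Craiu et al. [2009] learns these proposals for a fixed partition. The RAPTOR algorithm of Bai et al. [2011] and the OPRA algorithm of Grenon-Godbout and Bédard [2021] also learn the partition. The latter authors call a partition *ideal* if, equipped with optimal proposals, it maximizes the spectral gap. The theory in these papers establishes ergodicity. It does not tell us how large the ideal gap can be, nor what is gained by adding regions.

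In this paper, we show that the relevant scale is
$$\frac{\log(2+K/d)}{d}.$$
No reversible $K$-region random walk sampler exceeds this order on any density (Theorem 2). No smoothness, moment or shape condition is needed, so multimodal targets are covered. When the regions and increment distributions are unrestricted, this order, capped at one, is attained on every smooth, strongly log-concave target of bounded condition number (Theorem 3). On such targets the first $d$ regions are worth only a constant factor, and the gain is logarithmic afterwards. For Gaussian targets and $K\log K=o(d)$, even the constant $0.66$ cannot be exceeded (Theorem 4).

The main tool is Theorem 1, which holds for every Markov chain with an invariant density. It gives the exact minimal amount of information that an increment must carry about the current state for the chain to have a given spectral gap.

## 2. SPEED LIMITS IN THE LITERATURE

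The bounds closest to ours concern specified targets and proposals. Hairer et al. [2014] show that the gap of the random walk Metropolis (RWM) algorithm degenerates with the dimension for Gaussian targets. Andrieu et al. [2024] identify the order $1/d$ for isotropic Gaussian increments and smooth, strongly log-concave targets. Pozza and Zanella [2025] study samplers that choose among several candidates. For smooth, strongly log-concave targets, they show that the gain from random walk candidates is at most polylogarithmic in their number. Remark 2 gives a logarithmic bound on the gap of such samplers for all densities. Position-dependent proposal covariances are studied by Livingstone [2021], from the point of view of geometric ergodicity.

The proof of Theorem 1 follows the heat flow method of Stam [1959] and Blachman [1965]. Entropy power inequalities for dependent variables appear in Johnson [2004], and Courtade [2016] uses maximal correlation to compare Fisher informations. We are not aware of an earlier form of Theorem 1.

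The remaining proofs borrow three devices. Stacks of pre-drawn moves go back to Diaconis and Fulton [1991]. The estimate for operator products along an expander walk is that of Rozenman and Vadhan [2005]. The splitting of a Metropolis kernel into a compact operator and a multiplication is used by Atchadé and Perron [2007].

## 3. FRAMEWORK

Throughout, $\pi$ denotes both a probability density on $\mathbb R^d$ and its distribution. The letters $c,C$ stand for positive absolute constants, which may change from line to line. Norms and inner products of functions are those of $L^2(\pi)$, and $L^2_0$ is the subspace of functions with mean zero.

Let $P$ be a Markov kernel preserving $\pi$, and let $X\sim\pi$ and $Y\sim P(X,\cdot)$. Define
$$\mathcal E_P(f)=\tfrac12\,\mathbb E\,(f(Y)-f(X))^2,\qquad \operatorname{gap}(P)=\inf\{\mathcal E_P(f): f\in L^2_0,\ \|f\|=1\}.$$
We always have $\operatorname{gap}(P)\le1$. Indeed, split $\mathbb R^d$ into $n$ sets of equal mass. The symmetrized transition matrix between these sets has nonnegative trace, so it has a nontrivial eigenvalue of at least $-1/(n-1)$, and $n$ is arbitrary.

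A *$K$-region sampler* is a $\pi$-reversible kernel $P$ for which there exist a Borel partition $\mathcal S_1,\dots,\mathcal S_K$, with empty regions allowed, and probability measures $Q_1,\dots,Q_K$ such that
$$P(x,x+B)\le Q_i(B)\qquad\text{for } x\in\mathcal S_i \text{ and Borel } B\subseteq\mathbb R^d\setminus\{0\}.$$
In other words, from $x\in\mathcal S_i$ the sampler draws $Z\sim Q_i$ and accepts $x+Z$ with some probability.

For every value of their adaptive parameters, the random walk versions of RAPT, RAPTOR and OPRA are $K$-region samplers, each $Q_i$ being a Gaussian mixture. The value of the ideal partition is
$$\gamma_K(\pi)=\sup\{\operatorname{gap}(P): P \text{ is a $K$-region sampler for }\pi\}.$$
It is nondecreasing in $K$ and invariant under affine changes of variables.

Section 4 bounds $\gamma_K(\pi)$ from above and Section 5 bounds it from below. Section 6 is devoted to Gaussian targets.

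## 4. AN UPPER BOUND FOR EVERY DENSITY

### 4.1. Spectral gap and information

We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, and $J(W)=\mathbb E|\nabla\log p_W(W)|^2$ for Fisher information. Logarithms are natural.

**Theorem 1.** *Let $\pi$ be any probability density on $\mathbb R^d$ and $P$ any Markov kernel preserving $\pi$. If $X\sim\pi$ and $Y\sim P(X,\cdot)$, then*
$$\operatorname{gap}(P)\le 2\left(1-e^{-2I(X;Y-X)/d}\right)\le\frac{4\,I(X;Y-X)}{d}.\tag{1}$$
*For every $\rho\in[0,1)$, the first inequality is an equality when $\pi=\mathcal N(0,I_d)$ and $P(x,\cdot)=\mathcal N(\rho x,(1-\rho^2)I_d)$.*

*Proof.* We may assume that $\gamma=\operatorname{gap}(P)>0$. Let $\rho=1-\gamma\in[0,1)$ and $Z=Y-X$. We shall only use that $X$ and $Y$ have the same absolutely continuous law, and that
$$\mathbb E f(X)f(Y)\le\rho\,\mathbb Ef(X)^2\quad\text{whenever }\mathbb Ef(X)=0.\tag{2}$$
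With $a=1-\gamma/2$, the claim is that $I(X;Z)\ge\frac d2\log(1/a)$.

*Reduction to bounded variables.* Let $\tau$ reduce each coordinate modulo $2R$ into $[-R,R)$. The variables $\tau X$ and $\tau Y$ have the same absolutely continuous law and satisfy (2). Moreover,
$$\tau Y-\tau X=\tau Z+2RE,\qquad E\in\{-1,0,1\}^d,$$
and $E=0$ when $X,Y,Z$ all lie in $[-R,R)^d$. The Shannon entropy $H(E)$ thus tends to $0$ as $R\to\infty$. Since $I(\tau X;\tau Y-\tau X)\le I(X;Z)+H(E)$, it suffices to treat bounded $X$ and $Y$.

*A heat flow that preserves (2).* Let $b=2\gamma$. Let $\zeta,\zeta'$ be standard normal vectors, independent of each other and of $(X,Y)$. Then
$$\xi=\sqrt a\,\zeta-\tfrac12\sqrt b\,\zeta',\qquad \xi'=\sqrt a\,\zeta+\tfrac12\sqrt b\,\zeta'$$
are standard normal with cross-covariance $\rho I_d$. For $s>0$, set $X_s=X+\sqrt s\,\xi$ and $Y_s=Y+\sqrt s\,\xi'$. Their midpoint and difference are
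$$V_s=\tfrac12(X+Y)+\sqrt{as}\,\zeta,\qquad Z_s=Z+\sqrt{bs}\,\zeta'.$$

Expand a centred, square-integrable function $f(x,\xi)$ in the orthonormal Hermite polynomials of $\xi$, with coefficients $f_\beta(x)$. Then
$$\mathbb Ef(X,\xi)f(Y,\xi')=\sum_\beta\rho^{|\beta|}\,\mathbb Ef_\beta(X)f_\beta(Y)\le\rho\,\mathbb Ef(X,\xi)^2,$$
by (2) for $\beta=0$ and by the Cauchy–Schwarz inequality otherwise. Hence $(X_s,Y_s)$ also satisfies (2).

*Monotonicity.* The map $(X_s,Z_s)\mapsto(V_s,Z_s)$ has unit Jacobian, so
$$\varphi(s):=I(X_s;Z_s)=h(X_s)+h(Z_s)-h(V_s,Z_s).$$
These entropies are finite and smooth in $s$, since each variable is a bounded vector plus nondegenerate Gaussian noise.

Let $A$ and $B$ be the gradients in $v$ and $z$ of the log-density of $(V_s,Z_s)$, evaluated at $(V_s,Z_s)$. The score of $Z_s$ is $\mathbb E[B\mid Z_s]$, so $J(Z_s)\le\mathbb E|B|^2$. De Bruijn's identity gives
$$2\varphi'(s)=J(X_s)+bJ(Z_s)-a\,\mathbb E|A|^2-b\,\mathbb E|B|^2\le J(X_s)-a\,\mathbb E|A|^2.\tag{3}$$

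Let $\varrho$ be the score function of the common law of $X_s=V_s-Z_s/2$ and $Y_s=V_s+Z_s/2$. Integration by parts in $v$ shows that $\mathbb E[A\mid X_s]=\varrho(X_s)$ and $\mathbb E[A\mid Y_s]=\varrho(Y_s)$. Applying (2) for $(X_s,Y_s)$ to each coordinate of $\varrho$, we obtain
$$2J(X_s)=\mathbb E\big[A\cdot(\varrho(X_s)+\varrho(Y_s))\big]\le\big(\mathbb E|A|^2\big)^{1/2}\big(2(1+\rho)J(X_s)\big)^{1/2}.$$
As $1+\rho=2a$, this says that $J(X_s)\le a\,\mathbb E|A|^2$. By (3), $\varphi$ is nonincreasing.

*The limit $s\to\infty$.* After division by $\sqrt s$, each of $X_s$, $Z_s$ and $(V_s,Z_s)$ is a fixed Gaussian vector plus an independent term that tends to zero uniformly. Its entropy lies between that of the Gaussian vector and that of a Gaussian with the same total covariance. Therefore $\varphi(s)\to\frac d2\log(1/a)$.

*The limit $s\to0$.* By data processing and the chain rule,
$$\varphi(s)\le I(X_s;Z\mid\zeta')+I(X_s;\zeta')\le I(X;Z)+I(X_s;\zeta').$$
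Writing $W_r=X+\sqrt r\,\zeta$, we have
$$I(X_s;\zeta')=h(W_s)-h(W_{as})=\frac12\int_{as}^sJ(W_r)\,dr.$$
This tends to $0$ provided that $rJ(W_r)=\mathbb E\big|\mathbb E[\zeta\mid W_r]\big|^2\to0$.

Here we use absolute continuity. If $p$ is the density of $X$, continuity of translation in $L^1$ gives
$$\mathbb E\big|\mathbb E[\zeta\mid W_r]\big|=\int\Big|\mathbb E\big[\zeta\,\{p(w-\sqrt r\zeta)-p(w)\}\big]\Big|\,dw\longrightarrow0.$$
These conditional expectations are bounded in $L^4$, so they also tend to $0$ in $L^2$. We conclude that
$$I(X;Z)\ge\lim_{s\to0}\varphi(s)\ge\lim_{s\to\infty}\varphi(s)=\tfrac d2\log(1/a).$$

Finally, the Gaussian autoregression has gap $1-\rho$, and $\operatorname{Cov}(X\mid Z)=\frac{1+\rho}2I_d$. This gives equality. ■

**Remark 1.** *If $Y$ is independent of $X$, the gap is $1$. When the entropies are finite, (1) then reads $h(Y-X)\ge h(X)+\frac d2\log2$, which is Shannon's entropy power inequality for the difference of two independent copies.*

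We shall use Theorem 1 through the following observation. If $P(x,x+\cdot)\le\Lambda\nu$ for all $x$ and a single probability measure $\nu$, then
$$I(X;Y-X)\le\mathbb E\,\mathrm{KL}\big(P(X,X+\cdot)\,\|\,\nu\big)\le\log\Lambda.\tag{4}$$

**Remark 2.** *Suppose that a sampler either stays at $x$ or selects one of $N$ candidates $x+Z_1,\dots,x+Z_N$, where the law of each $Z_j$ does not depend on $x$. The candidates may be dependent, and the selection rule need only preserve $\pi$. Then (4) holds with $\Lambda=N+1$, so the gap is at most $4\log(N+1)/d$ on every density.*

### 4.2. Regional samplers

Applied to a single step, (4) gives $\gamma_K(\pi)\le4\log(K+1)/d$. This is not the right order when $K$ is comparable to $d$. The improvement comes from the commutativity of addition: over many steps, the displacement does not depend on the order in which the increments were used.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $d,K\ge1$ and every probability density $\pi$ on $\mathbb R^d$,*
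$$d\,\gamma_K(\pi)\le(4+\varepsilon)\log(1+K/d)+C_\varepsilon.$$
*In particular, $\gamma_K(\pi)\le C\log(2+K/d)/d$.*

*Proof.* Let $P$ be a $K$-region sampler with gap $\gamma>0$. Draw independent variables $Z_{i,j}\sim Q_i$, for $i\le K$ and $j\ge1$. Run the chain from $x$, using $Z_{i,j}$ as the proposed increment on the $j$-th iteration spent in $\mathcal S_i$.

After $t$ iterations, the proposals used are $\{Z_{i,j}:j\le n_i\}$ for some counts with $n_1+\dots+n_K=t$. The displacement is the sum of a subset of them. The number of choices of counts and subset is
$$\Lambda_t=\binom{t+K-1}{t}2^t\le\{2e(1+K/t)\}^t.$$
Each fixed choice defines a random sum whose law does not depend on $x$. If $\nu_t$ is the average of these $\Lambda_t$ laws, a union bound gives $P^t(x,x+\cdot)\le\Lambda_t\nu_t$.

For odd $t$, reversibility gives $\operatorname{gap}(P^t)=1-(1-\gamma)^t$. By (1) and (4),
$$1-(1-\gamma)^t\le\frac{4t}{d}\log\{2e(1+K/t)\}.\tag{5}$$

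Fix $\eta\in(0,1/4)$, and let $t$ be the largest odd integer not exceeding $\max\{1,\eta/\gamma\}$. Then $t\ge\eta/(3\gamma)$. Either $t=1$ or $t\gamma\le\eta$, so the left side of (5) is at least $(1-\eta)t\gamma$. With $g=d\gamma$, we find
$$(1-\eta)g\le4\log(2e)+4\log(1+3g/\eta)+4\log(1+K/d).$$
The middle term is at most $\eta g$ plus a constant depending only on $\eta$. It remains to choose $\eta$ with $4/(1-2\eta)\le4+\varepsilon$. ■

**Remark 3.** *The same proof applies if the index $i$ is drawn at random, with probabilities depending on the current state. Overlapping or fuzzy regions therefore obey the same bound.*

## 5. ATTAINING THE BOUND

We now impose conditions on the target. We assume that $\pi\propto e^{-U}$, where $U\in C^2(\mathbb R^d)$ and
$$(L/\kappa)I_d\preceq\nabla^2U\preceq LI_d\tag{6}$$
for some $L>0$ and $\kappa\ge1$.

**Theorem 3.** *Under (6), for all $d,K\ge1$,*
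$$c\min\Big\{1,\frac{\log(2+K/d)}{\kappa d}\Big\}\le\gamma_K(\pi)\le C\min\Big\{1,\frac{\log(2+K/d)}{d}\Big\}.$$

The upper bound follows from Theorem 2. The rest of this section proves the lower bound, by compressing $t$ coordinatewise Metropolis steps into one regional step.

Choosing the $t$ coordinates independently would call for $d^t$ proposals. Choosing them along an expander walk calls for only $dC^t$. The choice among these proposals is then written into the low-order digits of the state, which makes it a function of the region.

We rescale so that $L=1$, and write $\alpha(x,z)=\min\{1,\pi(x+z)/\pi(x)\}$.

### 5.1. A sampler with one region

Let $T$ be the kernel that draws $k\in\{1,\dots,d\}$ and $u\in[1,2]$ uniformly, and then moves to $x+\sigma ue_k$, $\sigma\in\{-1,0,1\}$, with probabilities
$$g_{\pm1}(x,k,u)=\tfrac14\alpha(x,\pm ue_k),\qquad g_0=1-g_1-g_{-1}.$$
This is a one-region sampler. We claim that
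$$\gamma_0:=\operatorname{gap}(T)\ge\frac{c}{\kappa d}.\tag{7}$$
Ascolani et al. [2024] obtain this order for the Gibbs sampler. We give a direct argument for $T$.

Fix a smooth probability density $\eta$ supported in $[1,2]$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $f\in L_0^2$, set
$$r_k(x,u)=\chi(\partial_kU(x))\,\eta(-u)+\{1-\chi(\partial_kU(x))\}\,\eta(u),$$
$$f_k(x)=\int f(x+ue_k)\,r_k(x,u)\,du.$$
Then $f_k-f$ and $\partial_kf_k$ are the integrals of $f(x+ue_k)-f(x)$ against $r_k$ and $\partial_{x_k}r_k-\partial_ur_k$, respectively.

Both weights are bounded by $C$. They vanish unless $1\le|u|\le2$ and $u\,\partial_kU(x)\le2$, in which case $\alpha(x,ue_k)\ge e^{-4}$. Hence
$$\sum_k\big(\|f-f_k\|^2+\|\partial_kf_k\|^2\big)\le Cd\,\mathcal E_T(f).$$

Let $\mathcal L_kv=\partial_k^2v-\partial_kU\,\partial_kv$ and $\mathcal L=\sum_k\mathcal L_k$. For $v\in C_c^\infty$, integration by parts gives
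$$\|\mathcal L_kv\|^2=\int\big\{(\partial_k^2v)^2+\partial_k^2U\,(\partial_kv)^2\big\}\,d\pi,$$
$$\|\mathcal Lv\|^2=\int\big\{|\nabla^2v|_{HS}^2+\nabla v^T\nabla^2U\,\nabla v\big\}\,d\pi.$$
By (6), $\sum_k(\|\mathcal L_kv\|^2+\|\partial_kv\|^2)\le2\kappa\|\mathcal Lv\|^2$. It follows that
$$\langle f,\mathcal Lv\rangle=\sum_k\big\{\langle f-f_k,\mathcal L_kv\rangle-\langle\partial_kf_k,\partial_kv\rangle\big\}\le\{C\kappa d\,\mathcal E_T(f)\}^{1/2}\|\mathcal Lv\|.$$
The set $\{\mathcal Lv:v\in C_c^\infty\}$ is dense in $L^2_0$ (see Cordero-Erausquin et al. [2004]). Thus $\|f\|^2\le C\kappa d\,\mathcal E_T(f)$, which is (7).

### 5.2. Many steps with few proposals

Fix $t\ge1$ and divide $[1,2]$ into $t^3$ equal cells. A *seed* $s$ consists of a coordinate and a cell. Let $T_s$ be the kernel $T$ with $k$ equal to that coordinate and $u$ uniform on that cell. Each $T_s$ is reversible and holds with probability at least $1/2$, so it is a positive contraction. The average of the $T_s$ is $T$.

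On the $dt^3$ seeds, choose a regular graph of degree at most $C$ whose transition matrix $W$ has all its nontrivial eigenvalues in $[-1/2,1/2]$. On a large vertex set, a random $20$-regular graph has this property with high probability (Friedman [2008]). On a small one, take the complete graph with loops.

There are $N\le dt^3C^t$ walks $(s_1,\dots,s_t)$ in this graph. Let $P_*$ be the average of $T_{s_1}\cdots T_{s_t}$ over all of them. It is reversible, because the reversal of a walk is a walk.

Consider functions from seeds to $L^2_0$. Let $\Pi$ average over the seed, and let $\mathbf T$ act as $T_s$ at seed $s$. We have $W=\frac12\Pi+\frac12W'$ with $\|W'\|\le1$, and $\|\Pi\mathbf T\Pi\|\le1-\gamma_0$. Therefore $\|W\mathbf TW\|\le1-\gamma_0/4$.

The operator $P_*$ is represented by $\Pi W(\mathbf TW)^t\Pi$, which contains $\lceil t/2\rceil$ disjoint factors $W\mathbf TW$. Hence
$$\gamma_*:=\operatorname{gap}(P_*)\ge1-(1-\gamma_0/4)^{t/2}\ge c\min\{1,t/(\kappa d)\}.\tag{8}$$

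A *label* $a=(s_1,\dots,s_t;\sigma_1,\dots,\sigma_t)$ is a walk together with a pattern in $\{-1,0,1\}^t$. Its reverse is $a^*=(s_t,\dots,s_1;-\sigma_t,\dots,-\sigma_1)$. Let $k_r$ be the coordinate of $s_r$, and let $\bar u_r$ be the midpoint of its cell.

Let $Q_a$ be the law of $\sum_r\sigma_ru_re_{k_r}$, where the $u_r$ are independent and uniform on their cells. It is supported within distance $1/(2t^2)$ of $z_a=\sum_r\sigma_r\bar u_re_{k_r}$, and $Q_{a^*}$ is its reflection.

Each $g_\sigma$ is $1$-Lipschitz in $x$ and in $u$. To see this, let $\Delta=U(x\pm ue_k)-U(x)$. Then $|\nabla_x\Delta|\le2$, and Taylor's formula gives $|\partial_u\Delta|\le|\Delta|+1$. Since $(1+\Delta)e^{-\Delta}\le1$ for $\Delta\ge0$, the function $\alpha=e^{-\max(\Delta,0)}$ is $2$-Lipschitz in $x$ and $1$-Lipschitz in $u$.

With $x^{(r)}=x+\sum_{q\le r}\sigma_q\bar u_qe_{k_q}$, define
$$b_a(x)=\prod_{r=1}^t\Big\{g_{\sigma_r}(x^{(r-1)},k_r,\bar u_r)+\frac1t\Big\},\qquad n_a(x)=\lceil3^tb_a(x)\rceil.$$
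We have $b_a\le e$, and $\log b_a$ is $t^2$-Lipschitz. For each walk, the sum of $b_a$ over all patterns is $(1+3/t)^t\le e^3$. Consequently,
$$1\le n_a(x)\le H:=3^{t+1},\qquad\sum_an_a(x)\le22\cdot3^tN,\tag{9}$$
$$n_a(x)\le2n_a(x')\quad\text{whenever }|x-x'|\le0.6/t^2.\tag{10}$$

Given the walk and $u_1,\dots,u_t$, the probability of following the pattern of $a$ from $x$ is at most $b_a(x)$, by the Lipschitz bounds. By detailed balance, $\pi(x)$ times this probability equals the corresponding quantity for the reversed path. Writing $y=x+z$, we obtain
$$3^tN\,\mathcal E_{P_*}(f)\le\mathcal D(f):=\frac12\sum_a\iint(f(y)-f(x))^2\min\{\pi(x)n_a(x),\pi(y)n_{a^*}(y)\}\,Q_a(dz)\,dx.\tag{11}$$

### 5.3. The partition

Let $M=88\cdot3^tN$ and $0<\delta\le1/(20t^2)$. Number the distinct sets $\{a,a^*\}$ from $1$ to $m$, and let $o(a)$ be the number of the set containing $a$. Let $\omega_1(x),\dots,\omega_m(x)$ be the first $m$ base-$M$ digits of the fractional part of $x_1/\delta$.

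To each pair $(a,j)$ with $1\le j\le H$, assign a digit value $v(a,j)$, in such a way that distinct pairs with the same $o(a)$ receive distinct values. This is possible because $M\ge2H$. We say that $a$ is *active at $x$ with height $j$* if
$$\omega_{o(a)}(x)=v(a,j)\quad\text{and}\quad j\le n_a(x).$$

If exactly one label $a$ is active at $x$, with height $j$, we place $x$ in the region indexed by $(a,j,n)$, where $n=\min\{H,2n_{a^*}(x+z_a)\}$. All other points form one further region, from which no move is proposed. The number of regions is at most
$$1+3^tNH^2\le dC_1^t,\tag{12}$$
for an absolute constant $C_1>1$.

From $x$ in region $(a,j,n)$, the kernel $P_\delta$ proceeds as follows.

1. Draw $z\sim Q_a$, and draw $j'$ uniformly from $\{1,\dots,n\}$.
2. Obtain $z^\delta$ from $z$ by replacing its first coordinate with
$$\delta[z_1/\delta]+\delta M^{-o(a)}\{v(a^*,j')-v(a,j)\},$$
where $[\cdot]$ rounds towards zero. Propose $y=x+z^\delta$.
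3. If $a^*$ is the only active label at $y$, accept with probability $n\,w(x,y)/\pi(x)$, where
$$w(x,y)=\tfrac14\min\{\pi(x)/n_{a^*}(y),\ \pi(y)/n_a(x)\}.$$
Otherwise, reject.

The law of $z^\delta$ depends only on the region. The move changes digit $o(a)$ to $v(a^*,j')$ and leaves the other digits unchanged.

Since $|z^\delta-z_a|\le0.6/t^2$, (10) gives $n_{a^*}(y)\le n\le4n_{a^*}(y)$. Thus the acceptance probability is at most $1$, and every $j'$ for which $a^*$ is active at $y$ can be drawn in Step 1.

The stationary flow of accepted moves of type $(a,j,j')$ is therefore $w(x,y)\,Q_a(dz)\,dx$, restricted to the event that $a$ and $a^*$ are the only active labels at $x$ and $y$, with heights $j$ and $j'$. This flow is invariant under $(x,a,j,j',z)\mapsto(y,a^*,j',j,-z)$. Hence $P_\delta$ is reversible, and it is a regional sampler.

We next show that
$$\liminf_{\delta\to0}\mathcal E_{P_\delta}(f)\ge\frac{\mathcal D(f)}{8M}\ge\frac{\mathcal E_{P_*}(f)}{704},\qquad f\in L^2(\pi).\tag{13}$$
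The second inequality is (11). For the first, we may take $f$ bounded, by truncation and monotone convergence.

Fix $(a,j,j',z)$ and split the integral in $x$ according to the digit vector $\omega(x)$. Each piece is the indicator of that digit vector times a function of $(x,y)$ that does not depend on $\delta$ and is dominated by a multiple of $\pi(x)$. Translation is continuous in measure, so replacing $y$ by $x+z$ in this function causes an error that vanishes with $\delta$. The indicator is $\delta$-periodic in $x_1$, and converges weak-$*$ to $M^{-m}$. In the limit, the digits thus behave as independent uniform variables.

Suppose that $j\le n_a(x)$ and $j'\le n_{a^*}(y)$. Digit $o(a)$ equals $v(a,j)$ with probability $1/M$. By (9), the other digits activate some label at $x$ or $y$ with probability at most $44\cdot3^tN/M=1/2$. Summing over $j$ and $j'$, the limiting flow density is at least
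$$\frac{n_a(x)\,n_{a^*}(y)\,w(x,y)}{2M}=\frac{\min\{\pi(x)n_a(x),\pi(y)n_{a^*}(y)\}}{8M}.$$
Integrating over $z$ and summing over $a$ proves (13).

### 5.4. The global component

Inequality (13) concerns a fixed function. To control functions that oscillate on the scale $\delta$, we add a global proposal, as RAPT does.

Let $P_0$ be the RWM kernel whose increment density $q$ is $\mathcal N(0,I_d/d)$. By (6), $\alpha(x,z)+\alpha(x,-z)\ge e^{-|z|^2/2}$. The acceptance rate of $P_0$ is therefore at least $\frac12e^{-1/2}>0.3$ at every $x$, and
$$\mathcal E_{P_0}(f)\ge0.3\|f\|^2-\langle f,\mathcal Af\rangle,\qquad \mathcal Af(x)=\int f(x+z)\alpha(x,z)q(z)\,dz.$$

The operator $\mathcal A$ is compact. Indeed, it is unitarily equivalent to the operator on $L^2(dx)$ with kernel $q(y-x)e^{-|U(y)-U(x)|/2}$. The part of this kernel with $|x|\le R$ is Hilbert–Schmidt. The row integrals tend to zero as $|x|\to\infty$, because $|\nabla U(x)|\to\infty$, and the column integrals are at most $1$. By Schur's test, the norm of the remaining part tends to zero as $R\to\infty$.

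*Proof of Theorem 3.* If $K<C_1d$, the lower bound follows from (7). Otherwise, let $t=\lfloor\log(K/d)/\log C_1\rfloor\ge1$. By (12), $\frac12(P_\delta+P_0)$ is a $K$-region sampler. We may thus choose unit vectors $f_\delta\in L^2_0$ such that
$$\mathcal E_{P_\delta}(f_\delta)+\mathcal E_{P_0}(f_\delta)\le2\gamma_K(\pi)+\delta.$$

Along some sequence $\delta\to0$, $f_\delta$ converges weakly to a function $f\in L^2_0$. Let $r_\delta=f_\delta-f$, so that $\|f\|^2+\|r_\delta\|^2\to1$. Since $\mathcal A$ is compact,
$$\mathcal E_{P_0}(f_\delta)=\mathcal E_{P_0}(f)+\mathcal E_{P_0}(r_\delta)+o(1)\ge0.3\|r_\delta\|^2+o(1).$$
Also, $\mathcal E_{P_\delta}(f)\le2\mathcal E_{P_\delta}(f_\delta)+4\|r_\delta\|^2$. Combining these bounds with (13) and $\mathcal E_{P_*}(f)\ge\gamma_*\|f\|^2$, we get
$$\frac{\gamma_*}{704}\le\mathcal E_{P_\delta}(f)+\|r_\delta\|^2+o(1)\le2\mathcal E_{P_\delta}(f_\delta)+5\|r_\delta\|^2+o(1)\le34\,\gamma_K(\pi)+o(1).$$
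The result follows from (8). ■

## 6. GAUSSIAN TARGETS

Theorem 2 leaves room for a few regions to improve on the classical tuning by a constant factor. For Gaussian targets, this does not happen. Let $\Phi$ be the standard normal distribution function, and let
$$h_*=\max_{\ell>0}\ell^2\Phi(-\ell/2)\approx0.66,$$
the maximum being attained at $\ell\approx2.38$. This is the spectral gap of the Ornstein–Uhlenbeck limit that Roberts et al. [1997] obtain for the optimally scaled RWM, with time accelerated by $d$.

**Theorem 4.** *Let $\pi_d$ be a nondegenerate Gaussian distribution on $\mathbb R^d$. If $K=K(d)$ satisfies $K\log K=o(d)$, then*
$$\limsup_{d\to\infty}d\,\gamma_K(\pi_d)\le h_*.$$

*Proof.* By affine invariance, take $\pi=\mathcal N(0,I_d)$. Fix $\varepsilon\in(0,1)$ and a $K$-region sampler $P$. Write $w_i=\pi(\mathcal S_i)$, and ignore regions of mass zero.

For a unit vector $\theta$, let $D_i(\theta)$ be the relative entropy, with respect to $\mathcal N(0,1)$, of the law of $\theta\cdot X$ given $X\in\mathcal S_i$. For each $i$, choose a maximal orthonormal family of vectors $\theta$ satisfying
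$$w_iD_i(\theta)>\varepsilon(w_i+1/K).$$
Relative entropy with respect to a product measure is superadditive. The sum of $w_iD_i(\theta)$ over this family is thus at most
$$w_i\log(1/w_i)\le w_i\log K+1/K,$$
so the family has at most $\log(eK)/\varepsilon$ members.

Let $F$ be the orthogonal complement of all these families. Then $\dim F\ge d-K\log(eK)/\varepsilon=d-o(d)$. By maximality,
$$\sum_iw_i\sup_{\theta\in F,\ |\theta|=1}D_i(\theta)\le2\varepsilon.\tag{14}$$

Take one stationary step of the chain. Write the projection of the proposed increment onto $F$ as $\ell\theta$, where $\ell\ge0$ and $\theta\in F$ is a unit vector, fixed arbitrarily if $\ell=0$. Let $s=\theta\cdot X$. Denote the law of $(\ell,s)$ by $\mu$, and let $\mu_0$ be the product of the law of $\ell$ with $\mathcal N(0,1)$. Given the region, the proposed increment is independent of $X$. Hence (14) gives $\mathrm{KL}(\mu\|\mu_0)\le2\varepsilon$.

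Let $\mu'\le\mu$ be the part corresponding to accepted moves with $\ell>0$. By reversibility, $\mu'$ is invariant under $(\ell,s)\mapsto(\ell,-s-\ell)$. Set $\psi(\ell,s)=\ell^2\mathbb 1\{s\le-\ell/2\}$. Using the coordinates of $F$ as test functions, we find
$$\operatorname{gap}(P)\dim F\le\frac12\int\ell^2\,d\mu'\le\int\psi\,d\mu'\le\int\psi\,d\mu.$$

We have $\int\psi\,d\mu_0\le h_*$ and $0\le\psi\le4s^2$. For $0<\lambda\le1/16$, the entropy inequality therefore yields
$$\int\psi\,d\mu\le\frac1\lambda\Big(2\varepsilon+\log\int e^{\lambda\psi}\,d\mu_0\Big)\le\frac{2\varepsilon}{\lambda}+h_*+C\lambda.$$
Taking $\lambda=\sqrt\varepsilon/16$ gives $\limsup_d d\,\gamma_K(\pi_d)\le h_*+C\sqrt\varepsilon$, and $\varepsilon$ is arbitrary. ■

## 7. DISCUSSION

Theorems 2 and 3 show that the largest spectral gap of a $K$-region sampler, over all densities on $\mathbb R^d$, is of order $\min\{1,\log(2+K/d)/d\}$. The upper bound applies to every kernel that the random walk versions of RAPT, RAPTOR and OPRA can reach, however well they adapt. Reaching a gap of $d^{-1+\eta}$ requires at least $\exp(d^\eta/4)-1$ regions, on any target.

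These results do not say that regional adaptation is useless. When the geometry of $\pi$ varies across the space, a single proposal may perform far below the rate $1/d$, and regions may recover part of this loss. What $O(d)$ regions cannot do is take a random walk sampler beyond the order $1/d$.

Theorem 3 is an existence result, and its finely interleaved regions are not meant for practical use. We do not know whether the same order can be reached with convex regions and centred Gaussian proposals. The constant $4$ is optimal in Theorem 1, but we have not determined the optimal constant in Theorem 2. It also remains open whether $h_*$ bounds the asymptotic speed of RWM on all densities, in which case the Gaussian would be the easiest of all targets.

## BIBLIOGRAPHY

C. Andrieu, A. Lee, S. Power, A.Q. Wang, Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles, The Annals of Applied Probability 34 (2024); arXiv:2211.08959.

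F. Ascolani, H. Lavenant, G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity, 2024. Preprint.

Y.F. Atchadé, F. Perron, On the geometric ergodicity of Metropolis-Hastings algorithms, Statistics 41 (2007) 77–84.

Y. Bai, R.V. Craiu, A.F. Di Narzo, Divide and conquer: a mixture-based approach to regional adaptation for MCMC, Journal of Computational and Graphical Statistics 20 (2011) 63–79.

N.M. Blachman, The convolution inequality for entropy powers, IEEE Transactions on Information Theory 11 (1965) 267–271.

D. Cordero-Erausquin, M. Fradelizi, B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, Journal of Functional Analysis 214 (2004) 410–427.

T.A. Courtade, Monotonicity of entropy and Fisher information: a quick proof via maximal correlation, Communications in Information and Systems 16 (2016) 111–115.

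R.V. Craiu, J.S. Rosenthal, C. Yang, Learn from thy neighbor: parallel-chain and regional adaptive MCMC, Journal of the American Statistical Association 104 (2009) 1454–1466.

P. Diaconis, W. Fulton, A growth model, a game, an algebra, Lagrange inversion, and characteristic classes, Rendiconti del Seminario Matematico, Università e Politecnico di Torino 49 (1991) 95–119.

J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Memoirs of the American Mathematical Society 195 (2008).

N. Grenon-Godbout, M. Bédard, On-line partitioning of the sample space in the Regional Adaptive algorithm, The Canadian Journal of Statistics 49 (2021).

M. Hairer, A.M. Stuart, S.J. Vollmer, Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions, The Annals of Applied Probability 24 (2014) 2455–2490.

O. Johnson, A conditional entropy power inequality for dependent variables, IEEE Transactions on Information Theory 50 (2004) 1581–1583.

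S. Livingstone, Geometric ergodicity of the random walk Metropolis with position-dependent proposal covariance, Mathematics 9 (2021) 341.

F. Pozza, G. Zanella, On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms, Biometrika 112 (2025).

G.O. Roberts, A. Gelman, W.R. Gilks, Weak convergence and optimal scaling of random walk Metropolis algorithms, The Annals of Applied Probability 7 (1997) 110–120.

G.O. Roberts, J.S. Rosenthal, Examples of adaptive MCMC, Journal of Computational and Graphical Statistics 18 (2009) 349–367.

E. Rozenman, S. Vadhan, Derandomized squaring of graphs, Proceedings of APPROX–RANDOM (2005) 436–447.

A.J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, Information and Control 2 (1959) 101–112.
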